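# Abstractions Compose Because Quantization Preserves Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Arcak showed that abstractions of nondeterministic, possibly blocking modules can be connected in series and parallel, provided that each wire has its own strict quantization relation. This paper gives a simpler proof of their theorem under the same hypotheses. We let a blocked module emit an arbitrary value and count this as a fault. The definition of abstraction then implies, one module at a time, that quantization sends runs to runs and faulty runs to faulty runs. Both conditions required of the composed abstraction follow from this observation.

## I. Introduction

Symbolic controller synthesis replaces a continuous system with a discrete model, designs a controller for the model, and transfers it to the original system. A large model is cheaper to assemble from small ones than to compute directly. The main theorem of Kim and Arcak [1, Theorem 2] justifies this practice: the composition of two abstract modules is an abstraction of the composition of the concrete ones.

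The difficulty is blocking. A composed module must reject an input if any output of the upstream module would leave the downstream module without an output. The upstream predicate therefore occurs both positively and negatively in the composed predicate, and enlarging it can remove behaviors as well as add them. The proof in [1] handles this by following values back and forth between the concrete and abstract interconnections, once for each of the two conditions that define an abstraction.

We treat wiring and quantization in separate steps:

1. **Describe Composition by Runs:** In a *run*, every module is either satisfied or blocked. A run is *faulty* if some module is blocked. Composition discards the inputs that have a faulty run and keeps all runs of the other inputs. This step does not involve quantization.
2. **Quantize Runs:** Under quantization a blocked module stays blocked, and a satisfied module stays satisfied or becomes blocked. Runs and faults are therefore preserved. This step does not involve the order of the modules.

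### A. Contributions

The contribution is a short, self-contained proof of the composition theorem of [1], stated below as Theorem 1. Domains may be infinite, quantization cells may overlap, and the modules may share inputs. The proof is simpler in three respects:

- **One Argument:** The nonblocking and overapproximation conditions follow from the same observation. The separate proof of nonblocking, which is the longest part of the original argument, is no longer needed.
- **No Quantifier Manipulation:** We do not expand or negate a formula for the nonblocking inputs of the composition, and we do not subdivide the ports of a module.
- **Symmetry:** The hypotheses on the two modules are used in the same way and independently of each other. The same proof thus covers a natural composition of any finite collection of modules, even with algebraic loops, as long as every concrete input has a run (Theorem 3).

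The idea of completing a module on its blocking inputs comes from contract and interface theories [4], [5]. Sections II and III recall the setting of [1]. Section IV introduces runs and states the results, Section V compares with earlier proofs, and Section VI gives an example. All proofs are in the appendix.

### B. Illustration of Runs and Faults

Suppose a sensor with constraint $|y-x|\le 1$ feeds a reciprocal block with constraint $yz=1$. The reciprocal has no output when $y=0$. If we let it emit anything in that case, the interconnection has two kinds of runs:

$$
\begin{aligned}
&(x,\,y,\,1/y) &&\text{with } |y-x|\le 1,\ y\neq 0,\\
&(x,\,0,\,z) &&\text{with } |x|\le 1,\ z \text{ arbitrary}.
\end{aligned}
$$

Those of the second kind are faulty, so the composed module rejects exactly the inputs with $|x|\le 1$. A valid behavior and a reason for rejecting an input are now objects of the same type. Each assigns a value to every wire, and each can be quantized.

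## II. Predicates and Notation

Each variable $v$ has a nonempty domain $\mathcal D(v)$, whose elements may be vectors. A set of variables is treated as a composite variable whose domain is the product of its members' domains. A predicate is a Boolean function of an assignment to its variables. It is evaluated on an assignment to more variables by ignoring the extra ones. The predicates $\exists v\,P$ and $\forall v\,P$ do not depend on $v$.

## III. Modules and Abstractions

**Definition 1 (Modules and Blocking).** A module $(i,o,M)$ consists of disjoint sets $i$ and $o$ of input and output variables and a predicate $M(i,o)$. Its nonblocking predicate is $NB_M(i):=\exists o\,M$. Under a given assignment, the module is *satisfied* if $M$ is true and *blocked* if $NB_M$ is false.

### A. Quantizing Variables

Each concrete variable $v$ comes with an abstract variable $\hat v$ and a quantization relation $Q_v(v,\hat v)$. As in [1], we assume throughout that these relations are *strict*, meaning that every value of $v$ is related to at least one value of $\hat v$, and that they combine componentwise:

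$$
Q_{v\cup w}\;\Leftrightarrow\;Q_v\wedge Q_w. \tag{1}
$$

A *quantization* of a concrete assignment is any abstract assignment related to it. For a variable that is left unabstracted, $Q_v$ is equality.

### B. Abstracting Modules

**Definition 2 (Approximate Abstraction [1, Definition 4]).** The module $(\hat i,\hat o,\hat M)$ is an abstraction of $(i,o,M)$, written $\hat M\preceq M$, if the following hold for all assignments:

$$
Q_i\wedge NB_{\hat M}\;\Rightarrow\;NB_M, \tag{2}
$$

$$
Q_i\wedge NB_{\hat M}\wedge M\wedge Q_o\;\Rightarrow\;\hat M. \tag{3}
$$

We call (2) the nonblocking condition and (3) the overapproximation condition. For a control system $(x\cup u,x',F)$ with $u$ unabstracted and the same quantization relation on $x$ and $x'$, they define a feedback refinement relation [2] in the form used in [1].

## IV. Composition and Runs

Modules are wired together by sharing variables. Abstract modules always have the same wiring as their concrete counterparts.

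**Definition 3 (Composition [3], [1, Definition 6]).** Let $(i_1,o_1,M_1)$ and $(i_2,o_2,M_2)$ satisfy $o_1\cap o_2=\varnothing$ and $i_1\cap o_2=\varnothing$. Their composition has inputs $i_{12}:=(i_1\cup i_2)\setminus o_1$, outputs $o_{12}:=o_1\cup o_2$, and predicate

$$
M_{12}:=M_1\wedge M_2\wedge\forall o_{12}\,(M_1\Rightarrow NB_{M_2}). \tag{4}
$$

The composition is parallel if $o_1\cap i_2$ is empty and in series otherwise. We will not need to distinguish these cases.

**Definition 4 (Runs).** A *run* is an assignment to $i_{12}\cup o_{12}$ under which each of the component modules is satisfied or blocked. Its *input* is its restriction to $i_{12}$. A run is *faulty* if some component is blocked. An input is *safe* if it has no faulty run.

The next lemma restates (4) in these terms. It applies to concrete and abstract modules alike.

**Lemma 1.** *For modules as in Definition 3:*

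*(a) every input has a run;*

*(b) the assignments satisfying $M_{12}$ are exactly the runs with a safe input.*

### A. Main Result: Abstraction Is Preserved by Composition and Hiding

Recall that all quantization relations are strict and obey (1).

**Theorem 1 ([1, Theorem 2]).** *Let $M_1,M_2$ be as in Definition 3. If $\hat M_1\preceq M_1$ and $\hat M_2\preceq M_2$, then the composition $\hat M_{12}$ of $\hat M_1$ and $\hat M_2$ satisfies $\hat M_{12}\preceq M_{12}$.*

We include the companion result on hiding outputs for completeness. Its proof in [1] is already short, and ours is the same.

**Theorem 2 ([1, Theorem 3]).** *If $(\hat i,\hat o\cup\hat w,\hat M)$ is an abstraction of $(i,o\cup w,M)$, where $o\cap w=\varnothing$, then $(\hat i,\hat o,\exists\hat w\,\hat M)$ is an abstraction of $(i,o,\exists w\,M)$.*

By induction, abstraction is preserved by any finite sequence of compositions and hidings. This includes the construction of a control system from an acyclic diagram by [1, Algorithm 2], followed by hiding its latent variables.

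### B. Arbitrary Interconnections

Consider modules $(i_k,o_k,M_k)$, $k=1,\dots,N$, with pairwise disjoint outputs and no other restriction on the wiring. Set $o:=\bigcup_k o_k$ and $i:=(\bigcup_k i_k)\setminus o$. Definition 4 makes sense with $i,o$ in place of $i_{12},o_{12}$. Define the *interconnection* to be the module $(i,o,M)$ that is satisfied exactly by the runs with a safe input. By Lemma 1(b), this extends Definition 3.

**Theorem 3.** *If $\hat M_k\preceq M_k$ for all $k$ and every concrete input has a run, then the interconnections satisfy $\hat M\preceq M$.*

The hypothesis on runs cannot simply be dropped, as a standard example shows (see [8, Section 1], where it is attributed to [10]). Take unabstracted Boolean variables $p,q$ and the loop formed by $(p,q,\;q\ne p)$ and $(q,p,\;p=q)$. Abstract the first predicate by true and keep the second. The abstract loop has runs and no faults, while the concrete loop has no run, so (2) fails.

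## V. Related Work

The original proof of Theorem 1 [1, Appendix] divides the variables into five groups and expands $NB_{M_{12}}$ into an existential and a universal clause. It obtains (3) by passing from $M_1$ to $\hat M_1$, then to $NB_{\hat M_2}$, and then to $\hat M_2$. For (2), it negates the expanded formula and eliminates one of the resulting alternatives by an inner contradiction. It refutes the other by a second passage from $M_1$ through $\hat M_1$ to $NB_{\hat M_2}$. In our proof, nothing about the upstream abstraction has to be established before the downstream hypothesis is used, because a blocked abstract module is still allowed in a run.

When all quantization relations are equalities, Theorem 1 says that composition preserves refinement of stateless relational interfaces, which is due to Tripakis, Lickly, Henzinger and Lee [3]. Its counterpart in relation algebra is the monotonicity of demonic composition; see, for example, [9]. Kim, Arcak and Seshia [6] model quantizers as interfaces and cite [3] for the preservation theorem. In the predicate transformer approach [7], [8], monotonicity of series composition is immediate once composition and refinement have been translated into that language. To reach Theorem 1 by that route, one must also account for the quantization relations and for shared and retained variables.

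The ingredients of our argument have precedents. The predicate "satisfied or blocked," or $NB_M\Rightarrow M$, is the saturated guarantee of an assume-guarantee contract with assumption $NB_M$. Nuzzo, Iannopollo, Tripakis and Sangiovanni-Vincentelli [4] show that translating interfaces into contracts preserves refinement, and they recover series composition by projecting the assumption. That is the closest precedent we know, and Lemma 1 should be regarded as an elementary, memoryless form of their correspondence. Error-completion [5] likewise turns illegal inputs into explicit errors in order to simplify composition and refinement. The preservation of faulty runs follows the pattern of the classical fact that homomorphisms preserve positive existential formulas [11]. What we add is the observation that this description passes directly through strict quantization relations, which proves the theorem of [1] without invoking any of these theories.

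Preoteasa and Tripakis [8] give a refinement-preserving treatment of algebraic loops based on unknown values and iteration. Theorem 3 concerns a different, more elementary operator and assumes that concrete runs exist.

## VI. Example

Return to the modules of Section I-B, with $M_1:=(|y-x|\le1)$ and $M_2:=(yz=1)$. Relate each real variable $v$ to the integers $\hat v$ with $|v-\hat v|\le\frac12$, and take

$$
\hat M_1:=(|\hat y-\hat x|\le 2),\qquad \hat M_2:=(\hat y\ne0)\wedge(|\hat z|\le2).
$$

The sensor never blocks, so the triangle inequality gives $\hat M_1\preceq M_1$. If $\hat y\neq0$, then $|y|\ge\frac12$. The reciprocal then exists and each of its quantizations has magnitude at most $2$, so $\hat M_2\preceq M_2$.

The faulty abstract runs are the triples $(\hat x,0,\hat z)$ with $|\hat x|\le2$. By Lemma 1, $\hat M_{12}$ accepts exactly the inputs with $|\hat x|\ge3$. Their cells cover $|x|\ge\frac52$, which lies within the concrete nonblocking set $|x|>1$, as Theorem 1 requires.

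The example also shows why runs must allow blocked modules. The assignment $(x,y,z)=(\frac54,\frac14,4)$ satisfies $M_{12}$, but its quantization $(1,0,4)$ does not satisfy $\hat M_2$. Quantization therefore does not preserve simultaneous solutions. The triple $(1,0,4)$ is nevertheless a run, since $\hat M_1$ is satisfied and $\hat M_2$ is blocked.

## Appendix: Proofs of Lemma 1 and Theorems 1–3

**Proof of Lemma 1.** Fix an input. It determines $i_1$, and together with $o_1$ it determines $i_2$. Its runs are therefore obtained by choosing $o_1$ and then $o_2$, each time taking a value that satisfies the module, or any value if the module is blocked. A choice is always available, which proves (a).

If $M_1$ is blocked, then the input is unsafe and $M_{12}$ is false, in agreement with (b). Otherwise the first choice ranges over the values satisfying $M_1$, and the run is faulty exactly when that value blocks $M_2$. The last conjunct of (4) thus says that the input is safe. At a safe input the runs are the solutions of $M_1\wedge M_2$, which proves (b). ∎

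**Proof of Theorem 1.** Take an assignment to all concrete variables and any quantization of it. By (1), the values at the ports of each $M_k$ are related to those at the ports of $\hat M_k$. If $M_k$ is blocked, then $\hat M_k$ is blocked by (2). If $M_k$ is satisfied, then $\hat M_k$ is satisfied or blocked by (3). Hence:

> $(\ast)$ Every quantization of a run is a run, and every quantization of a faulty run is a faulty run.

Let $a,\hat a$ be related inputs such that $NB_{\hat M_{12}}(\hat a)$ holds. By Lemma 1(b), $\hat a$ is safe. By strictness, every run with input $a$ has a quantization with input $\hat a$, so $(\ast)$ shows that $a$ is safe too. At these two inputs, Lemma 1(b) now says that the solutions of $M_{12}$ and $\hat M_{12}$ are simply the runs. Condition (2) for the compositions asks that $a$ have a run, which is Lemma 1(a). Condition (3) asks that quantizations of its runs be runs, which is $(\ast)$. ∎

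**Proof of Theorem 2.** Hiding changes neither nonblocking predicate, so (2) is unaffected. Suppose the premises of (3) hold for the modules after hiding. Choose a value of $w$ that satisfies $M$ and, by strictness, a related value of $\hat w$. Condition (3) for the original modules gives $\hat M$, and hence $\exists\hat w\,\hat M$. ∎

**Proof of Theorem 3.** The proof of Theorem 1 depends on the number and wiring of the modules only through Lemma 1. It uses part (a) for the concrete modules, which is now a hypothesis, and part (b) for both collections, which now holds by definition. It therefore applies unchanged. ∎
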